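\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper, margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{\textbf{Dykstra's Algorithm for $m$ Convex Sets under Dual Attainment: The Worst-Case Exponent Is of Order $1/m$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Dykstra's cyclic algorithm for $m\geq2$ intersecting closed and convex subsets of a real Hilbert space, started at a point for which the dual problem has a solution. For linear subspaces this is the method of cyclic projections, and Reich and Zalas proved that the error is then $\mathcal O(k^{-1/2})$ for every $m$. For convex sets we prove the dimension-free rate $\mathcal O(k^{-\alpha_m})$, where $\alpha_m=\frac12\sin(\pi/m)$. A loss in the exponent is unavoidable. For $m\geq3$ we give an explicit $\beta_m<\min\{1/2,\sqrt2\,\alpha_m\}$ such that, for each $r\in(\beta_m,1/2)$, the error can stay above a multiple of $k^{-r}$ while the dual iterates tend to infinity. In these examples all the sets but one are linear subspaces. The same construction shows that cyclic block gradient descent with at least three blocks can miss the rate $\mathcal O(1/k)$ for a smooth convex function on a Hilbert space which attains its minimum.
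\end{abstract}

\section{Introduction}

Let $C_1,\ldots,C_m$, where $m\geq2$, be closed and convex subsets of a real Hilbert space $\mathcal H$, and suppose that $C:=\bigcap_{i=1}^mC_i$ is nonempty. We write $P_{C_i}$ for the metric projection onto $C_i$ and $N_{C_i}(x)$ for the normal cone to $C_i$ at $x$. Given $y_0\in\mathcal H$, Dykstra's algorithm \cite{Dykstra1983} begins with the corrections $q_{0,1}=\cdots=q_{0,m}=0$. In its $k$-th cycle it puts $x_{k,0}:=y_{k-1}$, computes
\begin{equation}\label{int:Dykstra}
  x_{k,i}:=P_{C_i}(x_{k,i-1}+q_{k-1,i}),\qquad q_{k,i}:=q_{k-1,i}+x_{k,i-1}-x_{k,i}
\end{equation}
for $i=1,\ldots,m$, and returns $y_k:=x_{k,m}$. The basic convergence result is due to Boyle and Dykstra \cite{BoyleDykstra1986}.

\begin{theorem}\label{thm:BD}
  The sequence $\{y_k\}_{k=0}^\infty$ converges in norm to $P_C(y_0)$ for every $y_0\in\mathcal H$.
\end{theorem}

No rate is valid in this generality. We are interested in the rate for starting points in
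\begin{equation}\label{int:Y}
  Y:=\bigcup_{\bar y\in C}\Big(\bar y+\sum_{i=1}^mN_{C_i}(\bar y)\Big).
\end{equation}
If $y_0=\bar y+\sum_{i=1}^mv_i$ with $\bar y\in C$ and $v_i\in N_{C_i}(\bar y)$, then $\bar y=P_C(y_0)$ and the $v_i$ are Lagrange multipliers. Thus $y_0\in Y$ exactly when the dual problem
\begin{equation}\label{int:dual}
  \min_{q_1,\ldots,q_m\in\mathcal H}\ \frac12\Big\|y_0-\sum_{i=1}^mq_i\Big\|^2+\sum_{i=1}^m\sigma_i(q_i),
  \qquad \sigma_i(q):=\sup_{x\in C_i}\langle x,q\rangle,
\end{equation}
has a solution. As observed by Han \cite{Han1988} and by Gaffke and Mathar \cite{GaffkeMathar1989}, the corrections in \eqref{int:Dykstra} arise from minimizing \eqref{int:dual} cyclically, one block at a time.

Suppose for a moment that each $C_i=M_i$ is a linear subspace. Then the corrections do not influence the iterates, so that $y_k=(P_{M_m}\cdots P_{M_1})^k(y_0)$, and $Y=C\oplus\sum_{i=1}^mM_i^\perp$. On this subspace Borodin and Kopeck\'a \cite{BorodinKopecka2020} obtained the rate $\mathcal O(k^{-1/(4m\sqrt m+2)})$ and asked for the correct exponent. Reich and Zalas \cite{ReichZalas2022} showed that it does not depend on $m$ at all.

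\begin{theorem}\label{thm:RZ}
  If every $C_i=M_i$ is a closed linear subspace and $y_0\in Y$, then
  \begin{equation}\label{int:half}
    \|y_k-P_C(y_0)\|=\mathcal O(k^{-1/2}).
  \end{equation}
  Unless $\sum_{i=1}^mM_i^\perp$ is closed, no larger exponent is valid on all of $Y$.
\end{theorem}

There are good reasons to expect \eqref{int:half} for general convex sets. It holds for $m=2$, where the dual iteration can be rewritten as a proximal gradient method; see Chambolle and Pock \cite{ChambollePock2015}. It holds in expectation when the sets are selected at random, by the analysis of Lu and Xiao \cite{LuXiao2015}. For the cyclic order, the estimates of Beck and Tetruashvili \cite{BeckTetruashvili2013} for block coordinate descent have the matching order $\mathcal O(1/k)$ in the function values, with a constant which involves the radius of the initial level set. Pang \cite{Pang2016,Pang2017} obtained estimates of this order for Dykstra's algorithm and its extensions under dual attainment together with further hypotheses, such as boundedness of the dual iterates. Rates are also known for polyhedra \cite{DeutschHundal1994} and, in finite dimensions, under smoothness and regularity assumptions on the sets \cite{WangPong2023}.

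The level sets of \eqref{int:dual} are, however, unbounded already in the situation for which Theorem \ref{thm:RZ} was designed, namely when $\sum_{i=1}^mM_i^\perp$ is not closed. As far as we know, it has not been decided whether for $m\geq3$ the condition $y_0\in Y$ alone implies \eqref{int:half}, or whether it keeps the corrections bounded.

Both answers turn out to be negative. Let $r_m$ be the supremum of all $r\geq0$ such that $\|y_k-P_C(y_0)\|=\mathcal O(k^{-r})$ for all choices of $\mathcal H$, of $C_1,\ldots,C_m$ and of $y_0\in Y$. Put
\begin{equation}\label{int:alphabeta}
  \alpha_m:=\frac12\sin\frac\pi m\qquad\text{and}\qquad
  \beta_m:=\frac{\sin(\pi/m)}{\sqrt{2+2\sin^2(\pi/m)}}.
\end{equation}
For $m\geq3$ we have $\beta_m<1/2$ and $\beta_m<\sqrt2\,\alpha_m$. Our results are the following.

\begin{enumerate}[label=\textbf{(C\arabic*)}]
  \item For all $m\geq2$ and $y_0\in Y$, the error is $\mathcal O(k^{-\alpha_m})$ and the corrections are $\mathcal O(k^{1/2-\alpha_m})$. The constants are explicit and independent of the dimension (Theorem \ref{thm:upper}).
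  \item For all $m\geq3$ and $r\in(\beta_m,1/2)$, there are $m-1$ closed linear subspaces and one compact convex subset of a separable Hilbert space, and a point $y_0\in Y$, for which the error is at least a positive multiple of $k^{-r}$ for every $k$. Moreover, the corrections tend to infinity (Theorem \ref{thm:lower}).
  \item Consequently, $\alpha_m\leq r_m\leq\beta_m<1/2$ for $m\geq3$, and $r_m$ is of order $1/m$ (Corollary \ref{cor:exponent}). For instance, $0.433<r_3<0.463$. We do not determine $r_m$ exactly.
  \item For all $m\geq3$ and $r\in(\beta_m,1/2)$, there is a smooth convex function of $m$ Hilbert space blocks which attains its minimum, and for which cyclic block gradient descent with the standard step sizes has unbounded iterates and an optimality gap of at least a positive multiple of $k^{-2r}$ (Theorem \ref{thm:BCD}). Hence the level set radius in the dimension-free bound of \cite{BeckTetruashvili2013} cannot be replaced by the initial distance to a minimizer (Remark \ref{rem:finite}).
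\end{enumerate}

Thus the deterioration of the exponent with $m$, which Theorem \ref{thm:RZ} rules out for subspaces, does occur once a single set is allowed to be nonlinear. This differs from the lower bounds of Sun and Ye \cite{SunYe2021} for quadratic functions, where the cost of the cyclic order is a factor depending on the number of coordinates.

Informally, the reason is that one cycle acts on the dual variables like a gradient step which has been turned through an angle of up to $\pi/2-\pi/m$. Such a motion can lower a convex function while receding from its minimizer. We bound the speed of this escape by a Lyapunov function, and we produce it by superposing logarithmic spirals.

Several ingredients have predecessors. Trading the growth of a dual quantity against the decay of the error is an idea from greedy approximation \cite{DeVoreTemlyakov1996}, which is also used in \cite{BorodinKopecka2020}. Slow trajectories with a self-similar profile appear in that theory as well \cite{KlusowskiSiegel2023}. Prescribing a trajectory first and fitting a convex function to it afterwards is the interpolation technique of \cite{TaylorHendrickxGlineur2017}. Configurations of complex lines like those in Lemma \ref{lem:subspaces} occur in the study of numerical ranges of products of projections \cite{Swartworth2023}.

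\bigskip
In Section \ref{sec:product} we rewrite the algorithm in a product space. Section \ref{sec:upper} contains the upper bound and Section \ref{sec:lower} the examples. Section \ref{sec:BCD} treats block coordinate descent. An inequality for functions of one real variable, which the examples require, is proved in the Appendix.

\section{Product Space Formulation of Dykstra's Algorithm}\label{sec:product}

We work in Pierra's product space \cite{Pierra1984}, that is, in $\mathbf H:=\mathcal H^m$, here with the norm $\|\mathbf u\|^2:=\sum_{i=1}^m\|u_i\|^2$. Let $\mathbf D:=\{(u,\ldots,u)\colon u\in\mathcal H\}$, so that $\mathbf D^\perp$ consists of the vectors whose coordinates add up to zero. Define $\mathbf U\colon\mathbf H\to\mathbf H$ by
\begin{equation}
  (\mathbf U\mathbf u)_i:=\sum_{j>i}u_j,\qquad i=1,\ldots,m.
\end{equation}

\begin{lemma}\label{lem:U}
  Let $\gamma:=\sin(\pi/m)$. Then $\|\mathbf U\|\leq m$, and for all $\mathbf u,\mathbf w\in\mathbf D^\perp$ we have
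  \begin{equation}\label{lem:U:eq}
    \langle(\mathbf I+2\gamma\mathbf U)\mathbf u,\mathbf w\rangle\leq\sqrt{2(1-\gamma)}\,\|\mathbf u\|\,\|\mathbf w\|.
  \end{equation}
\end{lemma}

\begin{proof}
  All the operators involved are given by real $m\times m$ matrices, so their norms can be computed with $\mathcal H=\mathbb R$. The entries of $\mathbf U$ are zeros and ones, which gives $\|\mathbf U\|\leq m$.

  Let $(\mathbf S\mathbf u)_i:=u_{i-1}$ be the cyclic shift, with indices taken modulo $m$. For $\mathbf u\in\mathbf D^\perp$ we have $(\mathbf S-\mathbf I)\mathbf U\mathbf u=\mathbf u$. Since $\mathbf S-\mathbf I$ vanishes on $\mathbf D$, the restriction of $P_{\mathbf D^\perp}\mathbf U$ to $\mathbf D^\perp$ is the inverse of the restriction of $\mathbf S-\mathbf I$. It is therefore normal, with eigenvalues
  \begin{equation}
    \frac1{e^{2\pi\iu j/m}-1}=-\frac12-\frac\iu2\cot\frac{\pi j}m,\qquad j=1,\ldots,m-1.
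  \end{equation}
  Hence the squared norm of $\mathbf I+2\gamma P_{\mathbf D^\perp}\mathbf U$ on $\mathbf D^\perp$ equals $(1-\gamma)^2+\gamma^2\cot^2(\pi/m)=2(1-\gamma)$.
\end{proof}

For the rest of this section let $y_0\in Y$. After a translation we may assume that
\begin{equation}\label{eq:normalization}
  0\in C,\qquad y_0=\sum_{i=1}^mv_i,\qquad v_i\in N_{C_i}(0).
\end{equation}
Put
\begin{equation}
  \mathbf z_k:=(q_{k,i}-v_i)_{i=1}^m,\qquad
  \mathbf e_k:=P_{\mathbf D}(\mathbf z_k),\qquad
  \mathbf w_k:=P_{\mathbf D^\perp}(\mathbf z_k),
\end{equation}
and
\begin{equation}
  F_k:=\frac12\|y_k\|^2+\sum_{i=1}^m\sigma_i(q_{k,i}),\qquad
  b_k:=\langle\mathbf U\mathbf e_k,\mathbf w_k\rangle.
\end{equation}
We denote backward differences by $\Delta$, so that $\Delta\mathbf z_k=\mathbf z_k-\mathbf z_{k-1}$. The first two inequalities below are standard.

\begin{lemma}\label{lem:basic}
  Assume \eqref{eq:normalization}. Then
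  \begin{equation}\label{lem:basic:1}
    m\|\mathbf e_k\|^2=\|y_k\|^2\leq2F_k
  \end{equation}
  for $k\geq0$, and for $k\geq1$ we have
  \begin{equation}\label{lem:basic:2}
    F_{k-1}-F_k\geq\tfrac12\|\Delta\mathbf z_k\|^2
  \end{equation}
  and
  \begin{equation}\label{lem:basic:3}
    F_k-\Delta b_k\leq\langle\mathbf U\Delta\mathbf w_k,\mathbf w_k\rangle+3m\|\Delta\mathbf z_k\|^2.
  \end{equation}
\end{lemma}

\begin{proof}
  By \eqref{int:Dykstra}, the $i$-th coordinate of $\Delta\mathbf z_k$ is $x_{k,i-1}-x_{k,i}$. Summing these identities, we get
  \begin{equation}\label{pr:basic:id}
    y_k=-\sum_{i=1}^m(q_{k,i}-v_i)\qquad\text{and}\qquad x_{k,i}=y_k+(\mathbf U\Delta\mathbf z_k)_i.
  \end{equation}
  Since $0\in C_i$, we have $\sigma_i\geq0$, and \eqref{lem:basic:1} follows.

  For $k\geq1$ we have $q_{k,i}\in N_{C_i}(x_{k,i})$, that is, $\sigma_i(q_{k,i})=\langle x_{k,i},q_{k,i}\rangle$. We also have $\sigma_i(q_{k-1,i})\geq\langle x_{k,i},q_{k-1,i}\rangle$. Therefore
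  \begin{equation}
    F_{k-1}-F_k\geq\sum_{i=1}^m\Big(\tfrac12\|x_{k,i-1}\|^2-\tfrac12\|x_{k,i}\|^2-\langle x_{k,i},x_{k,i-1}-x_{k,i}\rangle\Big)=\tfrac12\|\Delta\mathbf z_k\|^2.
  \end{equation}

  Next, $\langle x_{k,i},v_i\rangle\leq0$ by \eqref{eq:normalization}. Together with \eqref{pr:basic:id}, this yields
  \begin{equation}\label{pr:basic:gap}
    F_k\leq\tfrac12\|y_k\|^2+\sum_{i=1}^m\langle x_{k,i},q_{k,i}-v_i\rangle
    =\langle\mathbf U\Delta\mathbf z_k,\mathbf z_k\rangle-\tfrac m2\|\mathbf e_k\|^2.
  \end{equation}
  As $\Delta b_k=\langle\mathbf U\Delta\mathbf e_k,\mathbf w_k\rangle+\langle\mathbf U\mathbf e_{k-1},\Delta\mathbf w_k\rangle$, we can write
  \begin{equation}\label{pr:basic:split}
    \langle\mathbf U\Delta\mathbf z_k,\mathbf z_k\rangle
    =\langle\mathbf U\Delta\mathbf w_k,\mathbf w_k\rangle+\Delta b_k
    -\langle\mathbf U\mathbf e_{k-1},\Delta\mathbf w_k\rangle+\langle\mathbf U\Delta\mathbf z_k,\mathbf e_k\rangle.
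  \end{equation}
  Because $\|\mathbf U\|\leq m$ and $\|\mathbf e_{k-1}\|\leq\|\mathbf e_k\|+\|\Delta\mathbf z_k\|$, the last two terms add up to at most
  \begin{equation}
    2m\|\mathbf e_k\|\,\|\Delta\mathbf z_k\|+m\|\Delta\mathbf z_k\|^2\leq\tfrac m2\|\mathbf e_k\|^2+3m\|\Delta\mathbf z_k\|^2.
  \end{equation}
  Inserting \eqref{pr:basic:split} into \eqref{pr:basic:gap} now gives \eqref{lem:basic:3}.
\end{proof}

\section{Arbitrary Closed and Convex Sets}\label{sec:upper}

\begin{theorem}\label{thm:upper}
  Let $m\geq2$ and let $y_0=\bar y+\sum_{i=1}^mv_i$, where $\bar y\in C$ and $v_i\in N_{C_i}(\bar y)$. Put
  \begin{equation}
    R:=\Big(\|y_0-\bar y\|^2+\frac1m\sum_{i=1}^m\|v_i\|^2\Big)^{1/2}.
  \end{equation}
  Then, for every $k\geq0$, Dykstra's algorithm \eqref{int:Dykstra} satisfies
  \begin{equation}\label{thm:upper:error}
    \|y_k-P_C(y_0)\|\leq4R\Big(1+\frac k{32m}\Big)^{-\alpha_m}
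  \end{equation}
  and
  \begin{equation}\label{thm:upper:dual}
    \Big(\frac1m\sum_{i=1}^m\|q_{k,i}-v_i\|^2\Big)^{1/2}\leq30R\Big(1+\frac k{32m}\Big)^{1/2-\alpha_m}.
  \end{equation}
\end{theorem}

\begin{proof}
  We assume that $\bar y=0$ and keep the notation of Section \ref{sec:product}; in particular, $\gamma=2\alpha_m\leq1$. Put
  \begin{equation}
    t_k:=k+32m,\qquad V_k:=t_kF_k+\tfrac14\|\mathbf w_k\|^2,\qquad E_k:=V_k-\gamma b_k,
  \end{equation}
  and $\varepsilon_k:=\sqrt{2m/t_k}\leq1/4$. By \eqref{lem:basic:1}, we have $|b_k|\leq\sqrt{2mF_k}\,\|\mathbf w_k\|\leq\varepsilon_kV_k$. Hence
  \begin{equation}\label{pr:upper:equiv}
    (1-\varepsilon_k)V_k\leq E_k\leq(1+\varepsilon_k)V_k.
  \end{equation}

  Let $k\geq1$. Inequality \eqref{lem:basic:2} and the convexity of the squared norm give
  \begin{equation}
    \Delta V_k\leq F_k-\tfrac12(t_k-1)\|\Delta\mathbf z_k\|^2+\tfrac12\langle\Delta\mathbf w_k,\mathbf w_k\rangle.
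  \end{equation}
  We split $F_k$ as $(1-\gamma)F_k+\gamma F_k$, apply \eqref{lem:basic:3} to the second part, and then use Lemma \ref{lem:U}. This leads to
  \begin{align}\nonumber
    \Delta E_k
    &\leq(1-\gamma)F_k+\tfrac12\langle(\mathbf I+2\gamma\mathbf U)\Delta\mathbf w_k,\mathbf w_k\rangle-\tfrac12(t_k-7m)\|\Delta\mathbf z_k\|^2\\ \nonumber
    &\leq(1-\gamma)F_k+\tfrac12\sqrt{2(1-\gamma)}\,\|\Delta\mathbf z_k\|\,\|\mathbf w_k\|-\tfrac12(t_k-7m)\|\Delta\mathbf z_k\|^2\\ \label{pr:upper:step}
    &\leq(1-\gamma)\Big(F_k+\frac{\|\mathbf w_k\|^2}{4(t_k-7m)}\Big)\leq\frac{1-\gamma}{t_k-7m}\,V_k.
  \end{align}
  Note that $7m/t_k\leq\varepsilon_k$ and $(1-\varepsilon_k)^{-2}\leq1+4\varepsilon_k$. Thus \eqref{pr:upper:equiv} and \eqref{pr:upper:step} imply
  \begin{equation}
    (1-\theta_k)E_k\leq E_{k-1},\qquad\text{where}\quad\theta_k:=\frac{(1-\gamma)(1+4\varepsilon_k)}{t_k}\leq\frac2{t_k}.
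  \end{equation}
  Using $-\log(1-\theta)\leq\theta+\theta^2$ for $0\leq\theta\leq1/2$ and comparing sums with integrals, we find that
  \begin{equation}
    -\sum_{l=1}^k\log(1-\theta_l)\leq\sum_{l=1}^k\Big(\frac{1-\gamma}{t_l}+\frac{4\sqrt{2m}}{t_l^{3/2}}+\frac4{t_l^2}\Big)
    \leq(1-\gamma)\log\frac{t_k}{t_0}+2+\frac1{16}.
  \end{equation}
  Now $\frac53e^{33/16}<14$ and $V_0\leq16m\|y_0\|^2+\frac14\sum_{i=1}^m\|v_i\|^2\leq\frac12t_0R^2$. By \eqref{pr:upper:equiv}, it follows that
  \begin{equation}\label{pr:upper:V}
    V_k\leq14V_0\,(t_k/t_0)^{1-\gamma}\leq7R^2t_0\,(t_k/t_0)^{1-\gamma}.
  \end{equation}
  Finally, \eqref{lem:basic:1} shows that $\|y_k\|^2\leq2V_k/t_k\leq14R^2(t_k/t_0)^{-\gamma}$ and that $\|\mathbf z_k\|^2\leq4V_k\leq896mR^2(t_k/t_0)^{1-\gamma}$. These estimates give \eqref{thm:upper:error} and \eqref{thm:upper:dual}.
\end{proof}

\begin{remark}[Distances to the sets]
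  We have $d(y_l,C_i)\leq\|y_l-x_{l,i}\|\leq\sqrt m\,\|\Delta\mathbf z_l\|$, and $\sum_{l>k}\|\Delta\mathbf z_l\|^2\leq2F_k$ by \eqref{lem:basic:2}. Hence, for $y_0\in Y$, estimate \eqref{pr:upper:V} also yields
  \begin{equation}
    \min_{k<l\leq2k}\ \max_{i=1,\ldots,m}d(y_l,C_i)=\mathcal O(k^{-1/2-\alpha_m}).
  \end{equation}
\end{remark}

\begin{remark}[The simultaneous algorithm]
  The simultaneous version of Dykstra's algorithm is \eqref{int:Dykstra} for the two subsets $C_1\times\cdots\times C_m$ and $\mathbf D$ of $\mathbf H$, started at $(y_0,\ldots,y_0)$. For $y_0$ as in Theorem \ref{thm:upper}, this point lies in $(\bar y,\ldots,\bar y)+(mv_1,\ldots,mv_m)+\mathbf D^\perp$. Since $\alpha_2=1/2$, the simultaneous version has the rate $\mathcal O(k^{-1/2})$ on $Y$ for every $m$. The slow convergence in the next section is therefore caused by the cyclic order.
\end{remark}

\section{Linear Subspaces and One Convex Set}\label{sec:lower}

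In this section we fix $m\geq3$ and $r\in(\beta_m,1/2)$, and we put $a:=1/2-r$. Complex function spaces are regarded as real Hilbert spaces, with the real part of the usual inner product. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:kernel}
  There are $\kappa\in(0,\cot(\pi/m))$, $\tau>0$, $c_0>0$ and a real function $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi^2=1$, such that the functions
  \begin{equation}\label{lem:kernel:phi}
    \chi(u):=\int_{\mathbb R}\psi(v)\psi(v+u)\,dv,\qquad
    \varphi(u):=\chi(u)\,\frac{1+\kappa u/\tau}{1+u^2/\tau^2},
  \end{equation}
  \begin{equation}\label{lem:kernel:GW}
    G(u):=e^{au}\big(\varphi'(u)-a\varphi(u)\big),\qquad
    W(u):=G(u)+\frac{G'(0)}{2r}\,e^{-2ru}
  \end{equation}
  satisfy
  \begin{equation}\label{lem:kernel:ineq}
    W(0)-W(u)\geq c_0(1-e^{-ru})^2\qquad\text{for all }u\in\mathbb R.
  \end{equation}
\end{lemma}

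We keep these $\kappa$, $\tau$, $c_0$ and $\psi$. Given $\rho_0>0$, let $\mathcal K$ be the space of complex functions $f(\rho,\omega)$ on $(0,\rho_0)\times(0,\infty)$ which are square integrable with respect to $\rho^{-1}e^{-\omega}\,d\rho\,d\omega$. Let $\mathcal K_c$ consist of those $f\in\mathcal K$ which vanish for all sufficiently small $\rho$. The multiplication operator
\begin{equation}
  Af:=(1+\iu\kappa)\rho f
\end{equation}
maps $\mathcal K_c$ bijectively onto itself. Our first step is to realize $I-A$ by a product of $m$ orthogonal projections.

\begin{lemma}\label{lem:subspaces}
  If $\rho_0$ is small enough, then there are a separable Hilbert space $\mathcal H_0\supset\mathcal K$ and closed linear subspaces $M_1,\ldots,M_m$ of $\mathcal H_0$ with $M_m=\mathcal K$, such that:
  \begin{enumerate}[(i)]
    \item the operator $T:=P_{M_m}\cdots P_{M_1}$ equals $I-A$ on $\mathcal K$ and maps $\mathcal K_c$ bijectively onto itself;
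    \item $\mathcal K_c\subset\sum_{i=1}^mM_i^\perp$;
    \item $\|P_{M_1^\perp}f\|^2\geq\frac1m\|\rho^{1/2}f\|^2$ for all $f\in\mathcal K$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\vartheta:=e^{2\pi\iu/m}$. Near its vertex $1$, the triangle with vertices $1,\vartheta,\bar\vartheta$ coincides with the sector $\{1-z\colon|\operatorname{Im}z|\leq\cot(\pi/m)\operatorname{Re}z\}$. Consider the principal root
  \begin{equation}
    \zeta(\rho):=\big(1-(1+\iu\kappa)\rho\big)^{1/m}=1-\frac{1+\iu\kappa}m\,\rho+\mathcal O(\rho^2).
  \end{equation}
  Since $\kappa<\cot(\pi/m)$, we can choose $\rho_0$ so that, for $0<\rho<\rho_0$, the point $\zeta(\rho)$ lies in the triangle, $|\zeta(\rho)|\geq1/2$ and $1-|\zeta(\rho)|^2\geq\rho/m$. Write $\zeta=w_0+w_1\vartheta+w_2\bar\vartheta$ in barycentric coordinates, which depend continuously on $\rho$. Define unit vectors in $\mathbb C^3$ by
  \begin{equation}
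    \nu_i(\rho):=\big(\sqrt{w_0},\ \sqrt{w_1}\,\vartheta^{-i},\ \sqrt{w_2}\,\vartheta^{i}\big),\qquad i=0,1,\ldots,m.
  \end{equation}
  Then $\nu_0=\nu_m$, and the complex inner product of $\nu_{i-1}$ with $\nu_i$ equals $\zeta$.

  Put $\mathcal H_0:=\mathcal K^3$ and $M_i:=\{f\nu_i\colon f\in\mathcal K\}$, and identify $f\in\mathcal K$ with $f\nu_m$. We have $P_{M_i}(f\nu_{i-1})=\zeta f\nu_i$. Thus $T$ acts on $\mathcal K$ as multiplication by $\zeta^m$, which proves (i). Moreover, $\|P_{M_1^\perp}f\|^2=\|f\|^2-\|\zeta f\|^2$, which proves (iii). Finally, each $f\in\mathcal K_c$ equals $(I-T)A^{-1}f$, and so (ii) follows from the telescoping identity $I-T=\sum_{i=1}^mP_{M_i^\perp}P_{M_{i-1}}\cdots P_{M_1}$.
\end{proof}

We fix $\rho_0$ and the subspaces $M_i$, and construct the trajectory. The curve $\xi$ in the next lemma is needed only in Section \ref{sec:BCD}.

\begin{lemma}\label{lem:curves}
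  There are $t_*,c_1>0$ and continuous curves $p,\eta,\xi\colon[t_*,\infty)\to\mathcal K_c$, tending to zero at infinity, which have the following properties, where $n:=p-\eta$.
  \begin{enumerate}[(i)]
    \item $p(t+1)=p(t)-A\eta(t)$ and $\xi(t)=2\eta(t+1)-T\eta(t)$.
    \item $\|\eta(t)\|\geq c_1t^{-r}$ and $\|P_{M_1^\perp}A^{-1}p(t)\|\geq c_1t^{1/2-r}$.
    \item For each of the two curves $x=\eta$ and $x=\xi$, there is a continuous real function $f$, tending to zero at infinity, such that
    \begin{equation}\label{lem:curves:ineq}
      f(t)\geq f(s)+\langle n(s),x(t)-x(s)\rangle+\tfrac12\|x(t)-x(s)\|^2
    \end{equation}
    for all $s,t\in[t_*,\infty]$. Here $f$, $n$ and $x$ take the value zero at $\infty$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \emph{Step 1: a self-similar pair of curves.} Let $\Lambda>0$ be a parameter and put
  \begin{equation}\label{pr:curves:p}
    p(t)(\rho,\omega):=\sqrt{1+\kappa^2}\ t^{a-\iu\omega/\tau}\rho^{1/2}\,\psi\Big(\log\frac{t\rho}\Lambda\Big),\qquad g(t):=-A^{-1}p'(t).
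  \end{equation}
  We always take $t_*$ so large, depending on $\Lambda$, that for $t\geq t_*$ the factor $\psi(\log(t\rho/\Lambda))$ vanishes outside a compact subset of $(0,\rho_0)$. Differentiation in $t$ produces only powers of $\omega$ and derivatives of $\psi$, so $p$ and $g$ are smooth curves with values in $\mathcal K_c$. The substitution $\rho=\Lambda e^v/t$ gives
  \begin{equation}\label{pr:curves:norms}
    \|p^{(j)}(t)\|=K_j\Lambda^{1/2}t^{-r-j},\qquad
    \|g^{(j)}(t)\|=K_j'\Lambda^{-1/2}t^{-r-j},\qquad
    \|\rho^{1/2}A^{-1}p(t)\|=t^a
  \end{equation}
  for $j=0,1,2$, where the constants $K_j$ and $K_j'$ do not depend on $\Lambda$ or $t_*$.

  Write $u:=\log(s/t)$. Since $\int_0^\infty e^{-\omega}e^{\iu\omega u/\tau}d\omega=(1-\iu u/\tau)^{-1}$, we have
  \begin{equation}
    \langle A^{-1}p(t),p(s)\rangle=(ts)^a\chi(u)\operatorname{Re}\frac{1-\iu\kappa}{1-\iu u/\tau}=(ts)^a\varphi(u).
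  \end{equation}
  Differentiating in $t$ and using $2a-1=-2r$, we obtain
  \begin{equation}\label{pr:curves:G}
    \langle g(t),p(s)\rangle=t^{-2r}G(u).
  \end{equation}

  \emph{Step 2: convexity along this pair.} For $C^1$ curves $x$ and $z$ on $[t_*,\infty)$, define
  \begin{equation}
    B[x,z](t,s):=\int_s^t\langle z(\theta)-z(s),x'(\theta)\rangle\,d\theta,\qquad
    [x]:=\sup_{t\geq t_*}\frac{t^{1+r}}r\|x'(t)\|.
  \end{equation}
  The form $B$ is bilinear. With $\delta(t,s):=|t^{-r}-s^{-r}|$, we have
  \begin{equation}\label{pr:curves:bilinear}
    \|x(t)-x(s)\|\leq[x]\,\delta(t,s)\qquad\text{and}\qquad|B[x,z](t,s)|\leq[x]\,[z]\,\delta(t,s)^2.
  \end{equation}
  By \eqref{pr:curves:G},
  \begin{equation}
    \langle g'(\theta),p(\theta)\rangle=-\big(2rG(0)+G'(0)\big)\theta^{-2r-1}=-2rW(0)\,\theta^{-2r-1}.
  \end{equation}
  Consequently, Lemma \ref{lem:kernel} gives
  \begin{align}\nonumber
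    B[g,p](t,s)&=W(0)(t^{-2r}-s^{-2r})-t^{-2r}G(u)+s^{-2r}G(0)\\ \label{pr:curves:strict}
    &=t^{-2r}\big(W(0)-W(u)\big)\geq c_0\,\delta(t,s)^2.
  \end{align}
  In particular, $g$ is not identically zero, and so $K_0'>0$.

  \emph{Step 3: unit time steps.} Put
  \begin{equation}
    \eta(t):=\int_t^{t+1}g(\theta)\,d\theta=A^{-1}\big(p(t)-p(t+1)\big),
  \end{equation}
  and define $\xi$ by the formula in (i). Then (i) holds, and
  \begin{equation}
    \xi(t)=\eta(t)+2\big(\eta(t+1)-\eta(t)\big)+p(t)-p(t+1).
  \end{equation}
  Let $x$ be $\eta$ or $\xi$. For fixed $\Lambda$, formulas \eqref{pr:curves:norms} show that
  \begin{equation}\label{pr:curves:close}
    \|x(t)-g(t)\|=\mathcal O(t^{-r-1})\qquad\text{and}\qquad\|x'(t)-g'(t)\|=\mathcal O(t^{-r-2}).
  \end{equation}
  Hence $[x-g]\to0$ as $t_*\to\infty$, whereas $[p]$ and $[g]$ do not depend on $t_*$. Since
  $B[x,n]=B[g,p]+B[x-g,p]-B[x,\eta]$, estimates \eqref{pr:curves:bilinear} and \eqref{pr:curves:strict} yield
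  \begin{equation}\label{pr:curves:final}
    B[x,n](t,s)-\tfrac12\|x(t)-x(s)\|^2\geq\Big(c_0-[x-g]\,[p]-[x]\,[\eta]-\tfrac12[x]^2\Big)\delta(t,s)^2.
  \end{equation}
  As $t_*\to\infty$, the expression in parentheses tends to $c_0-\frac32[g]^2$. By \eqref{pr:curves:norms}, this limit is positive for large $\Lambda$. We fix such a $\Lambda$, and then take $t_*$ so large that the right-hand side of \eqref{pr:curves:final} is nonnegative for both choices of $x$.

  Now put $f(t):=-\int_t^\infty\langle n(\theta),x'(\theta)\rangle\,d\theta$. The integrand is $\mathcal O(\theta^{-2r-1})$, and
  \begin{equation}
    B[x,n](t,s)=f(t)-f(s)-\langle n(s),x(t)-x(s)\rangle.
  \end{equation}
  This proves \eqref{lem:curves:ineq} for finite $s$ and $t$, and the remaining cases follow by taking limits. After a further increase of $t_*$, statement (ii) follows from \eqref{pr:curves:norms}, \eqref{pr:curves:close} and Lemma \ref{lem:subspaces} (iii).
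\end{proof}

It remains to find a convex set which forces the algorithm to follow the curve $\eta$.

\begin{theorem}\label{thm:lower}
  Let $m\geq3$ and $r\in(\beta_m,1/2)$. There are a separable real Hilbert space $\mathcal H$, closed linear subspaces $C_1,\ldots,C_{m-1}$, a compact convex set $C_m$ containing the origin, a point $y_0\in\sum_{i=1}^mN_{C_i}(0)\subset Y$ and a constant $c>0$, such that Dykstra's algorithm \eqref{int:Dykstra} satisfies
  \begin{equation}\label{thm:lower:error}
    \|y_k-P_C(y_0)\|\geq c\,k^{-r}\qquad\text{for all }k\geq1
  \end{equation}
  and
  \begin{equation}\label{thm:lower:dual}
    \|q_{k,1}\|\geq c\,k^{1/2-r}\qquad\text{for all sufficiently large }k.
  \end{equation}
\end{theorem}

\begin{proof}
  \emph{The sets.} We use Lemma \ref{lem:curves} with $x=\eta$. For $k\in\{1,2,\ldots,\infty\}$, let $p_k$, $\eta_k$, $n_k$ and $f_k$ denote the values at $t_*+k$. Choose $\lambda>\sup_k\|n_k\|$. Inequality \eqref{lem:curves:ineq} with $s=\infty$ shows that $f_k\geq0$. Applied to a pair of indices in both orders, it shows that $|f_l-f_k|\leq\lambda\|\eta_l-\eta_k\|$. The numbers $\lambda_k:=\sqrt{\lambda^2+2f_k}\geq\lambda$ therefore satisfy
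  \begin{equation}\label{pr:lower:Lip}
    |\lambda_l-\lambda_k|=\frac{2|f_l-f_k|}{\lambda_l+\lambda_k}\leq\|\eta_l-\eta_k\|.
  \end{equation}
  In $\mathcal H:=\mathcal H_0\times\mathbb R$, put $\hat y_k:=(\eta_k,\lambda_k-\lambda)$ and
  \begin{equation}
    C_i:=M_i\times\mathbb R\quad(i<m),\qquad C_m:=\overline{\operatorname{conv}}\,\{\hat y_k\colon k=1,2,\ldots,\infty\}.
  \end{equation}
  The set $C_m$ is compact, because $\hat y_k\to\hat y_\infty=0$. For all $k$ and $l$, inequalities \eqref{lem:curves:ineq} and \eqref{pr:lower:Lip} give
  \begin{align}\nonumber
    \langle(p_k,-\lambda)-\hat y_k,\ \hat y_l-\hat y_k\rangle
    &=\langle n_k,\eta_l-\eta_k\rangle-\lambda_k(\lambda_l-\lambda_k)\\
    &=\langle n_k,\eta_l-\eta_k\rangle-(f_l-f_k)+\tfrac12(\lambda_l-\lambda_k)^2\leq0.
  \end{align}
  This means that
  \begin{equation}\label{pr:lower:proj}
    P_{C_m}(p_k,-\lambda)=\hat y_k.
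  \end{equation}

  \emph{The starting point.} By Lemma \ref{lem:subspaces} (i), there is $d\in\mathcal K_c$ with $Td=p_1$. Put $y_0:=(d,-\lambda)$. We have $M_i^\perp\times\{0\}\subset N_{C_i}(0)$ for every $i$, including $i=m$. We also have $(0,-\lambda)\in N_{C_m}(0)$, because $\lambda_k\geq\lambda$. By Lemma \ref{lem:subspaces} (ii), it follows that $y_0\in\sum_{i=1}^mN_{C_i}(0)$. In particular, $P_C(y_0)=0$.

  \emph{The iterates.} For $i<m$, the corrections are orthogonal to the subspace $C_i$, and so $x_{k,i}=P_{C_i}(x_{k,i-1})$. Let $Q$ be the orthogonal projection onto $M_m\times\mathbb R$, let $\hat T(x,s):=(Tx,s)$, and put $\pi_k:=Q(x_{k,m-1}+q_{k-1,m})$. Since $C_m\subset M_m\times\mathbb R$, we have
  \begin{equation}
    y_k=P_{C_m}(\pi_k),\qquad Qq_{k,m}=\pi_k-y_k,\qquad Qx_{k,m-1}=\hat Ty_{k-1}
  \end{equation}
  for $k\geq1$. Hence $\pi_1=\hat Ty_0=(p_1,-\lambda)$ and $\pi_{k+1}=\pi_k-(I-\hat T)y_k$. If $\pi_k=(p_k,-\lambda)$, then $y_k=\hat y_k$ by \eqref{pr:lower:proj}, and Lemma \ref{lem:curves} (i) gives
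  \begin{equation}
    \pi_{k+1}=(p_k-A\eta_k,-\lambda)=(p_{k+1},-\lambda).
  \end{equation}
  By induction, $y_k=\hat y_k$ for all $k\geq1$. Thus $\|y_k\|\geq\|\eta_k\|$, and \eqref{thm:lower:error} follows from Lemma \ref{lem:curves} (ii). Furthermore,
  \begin{equation}
    q_{k,1}=\sum_{l=0}^{k-1}P_{C_1^\perp}(y_l)=\big(P_{M_1^\perp}(d+A^{-1}p_1-A^{-1}p_k),\ 0\big),
  \end{equation}
  so the second estimate in Lemma \ref{lem:curves} (ii) gives \eqref{thm:lower:dual}.
\end{proof}

\begin{corollary}\label{cor:exponent}
  For $m\geq3$, the worst-case exponent $r_m$ over starting points in $Y$ satisfies $\alpha_m\leq r_m\leq\beta_m<1/2$. In particular,
  \begin{equation}
    \frac\pi2\leq\liminf_{m\to\infty}m\,r_m\leq\limsup_{m\to\infty}m\,r_m\leq\frac\pi{\sqrt2}.
  \end{equation}
\end{corollary}

\begin{proof}
  Theorem \ref{thm:upper} gives $r_m\geq\alpha_m$. Theorem \ref{thm:lower} gives $r_m\leq r$ for each $r\in(\beta_m,1/2)$.
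\end{proof}

\begin{remark}
  The exact value of $r_m$ for $m\geq3$ remains open, and we do not claim that either bound is attained. The number $\beta_m$ enters the construction only through Lemma \ref{lem:kernel}.
\end{remark}

\section{Cyclic Block Coordinate Descent}\label{sec:BCD}

Let $\Psi$ be a convex and differentiable function on a product $\mathcal X_1\times\cdots\times\mathcal X_m$ of Hilbert spaces. Assume that each partial gradient $\nabla_i\Psi$ is $1$-Lipschitz as a function of the $i$-th block. One cycle of block gradient descent with the standard step sizes \cite{BeckTetruashvili2013} consists of the successive updates
\begin{equation}\label{eq:BCD}
  z_i\leftarrow z_i-\nabla_i\Psi(z_1,\ldots,z_m),\qquad i=1,\ldots,m.
\end{equation}
We denote by $z^k$ the point reached after $k$ cycles.

\begin{theorem}\label{thm:BCD}
  Let $m\geq3$ and $r\in(\beta_m,1/2)$. There are separable Hilbert spaces $\mathcal X_1,\ldots,\mathcal X_m$, a function $\Psi$ as above which has a Lipschitz gradient and attains its minimum, a point $z^0$ and a constant $c>0$, such that the method \eqref{eq:BCD} satisfies
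  \begin{equation}
    \Psi(z^k)-\min\Psi\geq c\,k^{-2r}\quad\text{for all }k\geq1,\qquad\text{and}\qquad\|z^k\|\to\infty.
  \end{equation}
\end{theorem}

\begin{proof}
  We use Lemma \ref{lem:curves} with $x=\xi$, and define $\Phi\colon\mathcal K\to\mathbb R$ by
  \begin{equation}
    \Phi(w):=\sup_{s\in[t_*,\infty]}\Big(f(s)+\langle n(s),w-\xi(s)\rangle+\tfrac12\|w-\xi(s)\|^2\Big).
  \end{equation}
  Since $f$, $n$ and $\xi$ are bounded, $\Phi$ is finite and continuous, and it is $1$-strongly convex. By \eqref{lem:curves:ineq}, we have $\Phi(\xi(t))=f(t)$ and $n(t)\in\partial\Phi(\xi(t))$ for all $t\in[t_*,\infty]$. The Fenchel conjugate $h:=\Phi^*$ is therefore convex, has a $1$-Lipschitz gradient, and satisfies
  \begin{equation}\label{pr:BCD:grad}
    \nabla h(n(t))=\xi(t).
  \end{equation}
  The case $t=\infty$ shows that $h\geq h(0)=0$.

  Let $\mathcal X_i:=M_i^\perp$ for $i<m$ and $\mathcal X_m:=M_m^\perp\times\mathcal K$. For $z=(u_1,\ldots,u_{m-1},(u_m,v))$, put
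  \begin{equation}
    e(z):=p(t_*)-\sum_{i=1}^mu_i-\frac v{\sqrt2},\qquad
    \Psi(z):=\frac12\|e(z)\|^2+h\Big(\frac v{\sqrt2}\Big).
  \end{equation}
  Then $\Psi$ is convex and has a Lipschitz gradient. By Lemma \ref{lem:subspaces} (ii), it attains its minimum value $0$. Moreover,
  \begin{equation}
    \nabla_{u_i}\Psi=-P_{M_i^\perp}e(z),\qquad
    \nabla_v\Psi=\frac1{\sqrt2}\Big(\nabla h\Big(\frac v{\sqrt2}\Big)-P_{M_m}e(z)\Big).
  \end{equation}
  The first expression is $1$-Lipschitz in $u_i$, and the second is $1$-Lipschitz in $v$. As $\nabla_{u_m}\Psi$ does not depend on $v$ and $\nabla_v\Psi$ does not depend on $u_m$, the Lipschitz condition holds for all $m$ blocks.

  We start at $u_1=\cdots=u_m=0$ and $v=\sqrt2\,n(t_*)$, where $e(z)=\eta(t_*)$. Suppose that a cycle begins with $v=\sqrt2\,n(t)$ and $e(z)=\eta(t)$. The update of $u_i$ replaces $e(z)$ by $P_{M_i}e(z)$. Thus $P_{M_m}e(z)=T\eta(t)$ when the last block is reached. By \eqref{pr:BCD:grad} and Lemma \ref{lem:curves} (i), the update of that block increases $v/\sqrt2$ by
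  \begin{equation}
    \tfrac12\big(T\eta(t)-\xi(t)\big)=T\eta(t)-\eta(t+1)=n(t+1)-n(t).
  \end{equation}
  The cycle therefore ends with $v=\sqrt2\,n(t+1)$ and $e(z)=\eta(t+1)$.

  By induction, $\Psi(z^k)\geq\frac12\|\eta(t_*+k)\|^2$, and the first block of $z^k$ equals
  \begin{equation}
    \sum_{l=0}^{k-1}P_{M_1^\perp}\eta(t_*+l)=P_{M_1^\perp}A^{-1}\big(p(t_*)-p(t_*+k)\big).
  \end{equation}
  Both assertions now follow from Lemma \ref{lem:curves} (ii).
\end{proof}

\begin{remark}[Finite dimensions]\label{rem:finite}
  The first $N$ cycles of either example can be reproduced in a Euclidean space whose dimension depends on $N$.

  In Theorem \ref{thm:lower}, write $y_0=\sum_{i=1}^mv_i$ with $v_i\in N_{C_i}(0)$. Replace $C_i$, for $i<m$, by the span of $x_{1,i},\ldots,x_{N,i}$, replace $C_m$ by the polytope $\operatorname{conv}\{0,y_1,\ldots,y_N\}$, and replace $\mathcal H$ by the span of these sets and of the $v_i$. The new sets lie in the old ones and contain the computed projections. Hence the first $N$ cycles are unchanged, and each $v_i$ is still a normal vector at the origin. It follows that, for $m\geq3$, no dimension-free estimate of the form \eqref{thm:upper:error} holds with an exponent larger than $\beta_m$, even for $m-1$ subspaces and one polytope.

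  In Theorem \ref{thm:BCD}, fix a minimizer $z^*$ and replace each $\mathcal X_i$ by the span of the $i$-th blocks of $z^*,z^0,\ldots,z^N$. The partial gradients used in the first $N$ cycles lie in these spans, so the iterates are again unchanged. Thus, for $m\geq3$, there is no estimate $\Psi(z^k)-\min\Psi\leq K\|z^0-z^*\|^2/k$ in which $K$ depends only on $m$ and on the Lipschitz constants.
\end{remark}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
  \emph{Step 1: the parameters.} For $\mu>0$ put
  \begin{equation}
    \kappa:=\frac{2\sqrt{2a(a+\mu)}}\mu,\qquad\tau:=\sqrt{\frac2{a(a+\mu)}},
  \end{equation}
  so that $\tau^2a(a+\mu)=2$ and $\tau\mu=4/\kappa$. For $\mu=2r$ we get $\kappa^2=1/(2r^2)-2$, and this is smaller than $\cot^2(\pi/m)$ precisely because $r>\beta_m$. We can therefore fix $\mu\in(0,2r)$ for which $\kappa<\cot(\pi/m)$.

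  \emph{Step 2: the case without a cutoff.} Let $\varphi_\infty$, $G_\infty$ and $W_\infty$ be given by \eqref{lem:kernel:phi} and \eqref{lem:kernel:GW} with $\chi$ replaced by $1$. Thus $\varphi_\infty(u)=\phi(u/\tau)$, where
  \begin{equation}
    \phi(v)=\frac{1+\kappa v}{1+v^2},\qquad
    \phi'(v)=\frac{\kappa-2v-\kappa v^2}{(1+v^2)^2},\qquad
    \phi''(v)=\frac{2\kappa v^3+6v^2-6\kappa v-2}{(1+v^2)^3}.
  \end{equation}
  With $v=u/\tau$, we have
  \begin{equation}\label{app:derivative}
    \frac d{du}\big(e^{\mu u}G_\infty(u)\big)=\frac{e^{(a+\mu)u}}{\tau^2}\Big(\phi''(v)+\frac4\kappa\phi'(v)-2\phi(v)\Big),
  \end{equation}
  and
  \begin{equation}\label{app:polynomial}
    \phi''(v)+\frac4\kappa\phi'(v)-2\phi(v)=\frac{-2v}{(1+v^2)^3}\Big[\kappa(4+v^2+v^4)+\frac4\kappa(1+v^2)-v+3v^3\Big].
  \end{equation}
  The square bracket is positive. Indeed, by the inequality of arithmetic and geometric means, its first two terms add up to at least
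  \begin{equation}
    4\sqrt{(4+v^2+v^4)(1+v^2)}>4|v|(1+v^2)\geq|v-3v^3|.
  \end{equation}
  By \eqref{app:derivative} and \eqref{app:polynomial}, the function $e^{\mu u}G_\infty(u)$ increases strictly on $(-\infty,0]$ and decreases on $[0,\infty)$. It tends to zero at $-\infty$. Hence
  \begin{equation}
    G_\infty(0)>0,\qquad G_\infty'(0)=-\mu G_\infty(0)<0,\qquad G_\infty(u)\leq G_\infty(0)e^{-\mu u}.
  \end{equation}
  It follows that
  \begin{equation}
    W_\infty(u)\leq G_\infty(0)\Big(e^{-\mu u}-\frac\mu{2r}e^{-2ru}\Big),
  \end{equation}
  with equality at $u=0$. Since $\mu<2r$, the right-hand side attains its maximum only at $0$, where it is positive and has a negative second derivative. Consequently,
  \begin{equation}\label{app:max}
    W_\infty(0)>0,\qquad W_\infty''(0)<0,\qquad W_\infty(u)<W_\infty(0)\quad\text{for }u\neq0.
  \end{equation}

  \emph{Step 3: the cutoff.} Fix an even, nonnegative $\psi_1\in C_c^\infty(\mathbb R)$ which is nonincreasing on $[0,\infty)$ and satisfies $\int\psi_1^2=1$. For $\ell\geq1$, put $\psi_\ell(v):=\ell^{-1/2}\psi_1(v/\ell)$, and let $\chi_\ell$, $G_\ell$ and $W_\ell$ be the corresponding functions in \eqref{lem:kernel:phi} and \eqref{lem:kernel:GW}. Then $\chi_\ell(u)=\chi_1(u/\ell)$ and $\chi_1(0)=1$. The function $\chi_1$ is nonnegative, and it is nonincreasing on $[0,\infty)$, because $\psi_1$ is a superposition of indicator functions of symmetric intervals. We have
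  \begin{equation}\label{app:cutoff}
    G_\ell(u)=\chi_\ell(u)G_\infty(u)+e^{au}\chi_\ell'(u)\varphi_\infty(u).
  \end{equation}
  As $\ell\to\infty$, the functions $G_\ell$ and $W_\ell$ converge to $G_\infty$ and $W_\infty$ in $C^2$ on compact intervals. In particular, $G_\ell'(0)\leq\frac12G_\infty'(0)<0$ for large $\ell$.

  There is $u_0>0$ such that $W_\ell(u)\leq0$ for all $|u|\geq u_0$ and all large $\ell$. Indeed, for large positive $u$ we have $\varphi_\infty'(u)<0<\varphi_\infty(u)$, so both terms in \eqref{app:cutoff} are nonpositive. On $(-\infty,0]$, the functions $G_\ell$ are bounded uniformly in $\ell$, while $e^{-2ru}\to\infty$ as $u\to-\infty$.

  By definition, $W_\ell'(0)=0$. The convergence in $C^2[-u_0,u_0]$ now shows that $W_\ell$ has the three properties in \eqref{app:max} when $\ell$ is large. We fix such an $\ell$ and take $\psi:=\psi_\ell$. The quotient
  \begin{equation}
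    \frac{W(0)-W(u)}{(1-e^{-ru})^2}
  \end{equation}
  is then continuous and positive for $u\neq0$. Since $G$ has compact support, its limits at $0$, $+\infty$ and $-\infty$ are $-W''(0)/(2r^2)$, $W(0)$ and $-G'(0)/(2r)$, respectively. All three are positive, which proves \eqref{lem:kernel:ineq}.
\end{proof}

\end{document}
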